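\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remarks}{Remarks}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Pint}{P_Y^{\mathrm{do}(X\coloneqq x)}}

\title{Distributional Instrumental Variable Identification\\ by a Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Distributional Instrumental Variable method of Holovchak, Saengkyongam, Meinshausen and Shen rests on the theorem that a monotone treatment model and common support identify the whole interventional distribution. We prove this theorem by one change of measure: weighting the data so that the treatment becomes independent of its conditional rank produces a randomised experiment. The proof needs no conditional law of the outcome, no noise densities and no normalisation, and it treats all outcome coordinates together. The published statement requires some care over supports, null sets and the direction of monotonicity, and we show that each of the qualifications we make is needed. We also give a single argument, under explicit regularity conditions, for pre-additive noise models with continuous or discrete instruments.
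\end{abstract}

\section{Introduction}

When a treatment $X$ and an outcome $Y$ share hidden causes, the law of $Y$ given $X=x$ generally differs from the law $\Pint$ that results from setting $X$ to $x$. An instrument $Z$ can make the second law recoverable. \citet{hsms}, henceforth HSMS, estimate it with a generative model. Their justification is their Theorem~1: if each treatment coordinate is strictly monotone in its noise and a common support condition holds, then $P_{(X,Y)|Z}$ determines $\Pint$.

The proof in HSMS, like the shorter argument of \citet{imbens2009} on which it builds, works by conditioning. One stratifies by the treatment and its noise, identifies the outcome law within each stratum, and mixes these laws again. The strata typically have probability zero.

We keep the population whole and change its weights. Let $V$ be the vector of ranks of $X$ given $Z$, and let $W$ be the weight that makes $X$ and $V$ independent while preserving their marginals. Writing $\eta$ for all the noise in the model, we have
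\[
\bbE[W\one\{X\in A\}\mid \eta]=\bbE[W\one\{X\in A\}\mid V]=\bbP(X\in A).
\]
In the weighted population the treatment is therefore assigned independently of the noise, and the noise has its original law. This is a randomised experiment, and the theorem follows.

Read word for word, the published statement is false. One has to say in which sense supports agree, keep the direction of monotonicity fixed, and impose some continuity before speaking of every single $x$. These conventions are implicit in the proof of HSMS. We state them, and show by counterexamples that none can simply be dropped.

Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:setting} sets up the model. Section~\ref{sec:ident} states the results, first for general and then for pre-additive outcome models. All proofs are in Appendix~\ref{app:proofs}; that of the main theorem comes first and depends on no other result in the paper.

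\section{Related Work and Preliminaries}\label{sec:related}

\subsection{Related work}

The closest earlier work is \citet{imbens2009}. They show that $V=F_{X|Z}(X\mid Z)$ is a control variable and, following \citet{blundell2003}, average the conditional law of $Y$ given $(X,V)$ over the marginal law of $V$. This is the simplest earlier proof we know of; \citet[Section~2]{chernozhukov2020} summarise it. Our first step, that $V$ determines the treatment noise, is theirs.

The weights are also borrowed. For observed confounders they are the stabilised weights of \citet{robins2000}, and their characterisation through independence is used by \citet{ai2021} and \citet{huling2024}. \citet{navjeevan2023} study identification through weights in a broad class of instrumental variable models. Our contribution is to prove the theorem directly from such a weight, without first deriving an adjustment formula.

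The difficulties caused by null sets for continuous treatments are discussed by \citet{gill2001}. \citet[Examples~2.2 and~2.3]{chen2026} shows that pointwise identification can fail, and that back-door adjustment can fail without absolute continuity. Proposition~\ref{prop:sharp} is an analogue for the present model.

For instruments with small support, \citet{torgovitsky2015} and \citet{dhault2015} compare different values of the instrument at a fixed rank. We use this device in Section~\ref{sec:pre}.

\subsection{Notation}

We write $P_U$ for the law of a random vector $U$, $\supp(U)$ for its topological support, and $\ll$ for absolute continuity. For a distribution function $H$, let $H^{-1}(u)\coloneqq\inf\{t:H(t)\ge u\}$. If $U$ has distribution function $H$, then $H^{-1}(H(U))=U$ almost surely, because the event $\{U>t,\ H(U)=H(t)\}$ is null for each rational $t$. All sets and functions are Borel.

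\section{Setting and motivating example}\label{sec:setting}

\subsection{SCM and estimand}

The general structural causal model of HSMS is
\begin{equation}\label{eq:model}
\begin{aligned}
X_j&\coloneqq g_j(Z,\eta_{X_j}), && j=1,\dots,d,\\
Y_k&\coloneqq f_k(X,\eta_{Y_k}), && k=1,\dots,p,
\end{aligned}
\end{equation}
with $Z\in\bbR^q$ independent of $\eta\coloneqq(\eta_X,\eta_Y)$. The coordinates of $\eta$ may depend on one another in any way. We abbreviate \eqref{eq:model} to $X=g(Z,\eta_X)$ and $Y=f(X,\eta_Y)$. The estimand $\Pint$ is the law of the vector $f(x,\eta_Y)$.

The law of $Z$ is fixed throughout. Two models are \emph{equivalent} if they induce the same $P_{(X,Y)|Z=z}$ for $P_Z$-almost every $z$, that is, the same law of $(X,Y,Z)$. Identifiability means agreement between equivalent models. With $F_j(\cdot\mid z)$ the distribution function of $X_j$ given $Z=z$, the \emph{rank vector} is
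\[
V\coloneqq\bigl(F_1(X_1\mid Z),\dots,F_d(X_d\mid Z)\bigr).
\]
It is the same function of the observed variables in all equivalent models.

\subsection{Weighting in a linear treatment model}

\begin{example}
Let $X=Z+\eta_X$, where $Z$ has a positive density $p_Z$. Given the noise, $X$ has density $p_Z(x-\eta_X)$. The observable weight $W=p_X(X)/p_Z(Z)$ cancels this density and puts $p_X(x)$ in its place. After weighting, $X$ no longer depends on the noise, whatever the outcome model and the confounding may be.
\end{example}

\section{Identifiability}\label{sec:ident}

\subsection{General model class}

We keep the labels of HSMS. The remarks below compare our formulation with theirs.

\begin{enumerate}[label=(\textit{B\arabic*})]
\item\label{B1} Each $g_j(z,\cdot)$, $z\in\supp(Z)$, is strictly increasing on $\supp(\eta_{X_j})$.
\item\label{B2} Each $f_k(x,\cdot)$, $x\in\supp(X)$, is strictly increasing on $\supp(\eta_{Y_k})$.
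\item\label{B3} Each coordinate of $\eta$ has a Lebesgue density.
\item\label{B4} Common support: $P_X\otimes P_{\eta_X}\ll P_{(X,\eta_X)}$.
\end{enumerate}

The main result is Theorem~1 of HSMS, together with an identifying formula.

\begin{theorem}\label{thm:main}
Let model \eqref{eq:model} satisfy \ref{B1} and \ref{B4}. Then the derivative
$w\coloneqq \mathrm{d}(P_X\otimes P_V)/\mathrm{d}P_{(X,V)}$ exists, and for all $A\subseteq\bbR^d$ and $B\subseteq\bbR^p$,
\begin{equation}\label{eq:formula}
\bbE\bigl[w(X,V)\,\one\{X\in A,\ Y\in B\}\bigr]=\int_A \Pint(B)\,P_X(\mathrm{d}x).
\end{equation}
Hence $P_{(X,Y)|Z}$ identifies the interventional distribution: in two equivalent models of this kind, $\Pint$ is the same for $P_X$-almost every $x$, and for every $x\in\supp(X)$ at which both depend weakly continuously on $x$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

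Identifiability of the structural functions and of the confounding, which is Proposition~4 of HSMS, now follows from the theorem. As in their proof, the noise coordinates are normalised to be standard Gaussian.

\begin{proposition}\label{prop:structure}
Take two equivalent models $(g,f,\eta)$ and $(\tilde g,\tilde f,\tilde\eta)$ that satisfy \ref{B1}--\ref{B4} and have $N(0,1)$ noise coordinates. Then
\begin{enumerate}[label=(\alph*)]
\item for $P_Z$-almost every $z$ and all $j$, $g_j(z,\cdot)=\tilde g_j(z,\cdot)$ outside a countable set;
\item for $P_X$-almost every $x$ and all $k$, $f_k(x,\cdot)=\tilde f_k(x,\cdot)$ outside a countable set;
\item $\eta$ and $\tilde\eta$ have the same law.
\end{enumerate}
For continuous structural functions, (a) holds on all of $\supp(Z)\times\bbR$ and (b) on all of $\supp(X)\times\bbR$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

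\begin{remarks}\leavevmode
\begin{enumerate}
\item Assumption \ref{B1}. HSMS say `strictly monotone' and argue with increasing functions. If $g_j(z,\cdot)$ decreases for all $z$, change the sign of $\eta_{X_j}$. If the direction may vary with $z$, identifiability can fail (Example~\ref{ex:direction}).

\item Assumptions \ref{B2} and \ref{B3}. Theorem~\ref{thm:main} uses neither, so discrete noise requires no separate argument.

\item Assumption \ref{B4}. HSMS write common support as
\begin{equation}\label{eq:printed}
\supp(\eta_X\mid X=x)=\supp(\eta_X),\qquad x\in\supp(X).
\end{equation}
They use it to integrate, against $P_{\eta_X}$, a function that the data determine only $P_{\eta_X|X=x}$-almost everywhere. That step requires $P_{\eta_X}\ll P_{\eta_X|X=x}$, which gives \ref{B4} on integrating over $x$. If $(X,\eta_X)$ has a density and a support is understood as the set where a density is positive, then \eqref{eq:printed} implies \ref{B4}. Equality of topological supports alone does not give identifiability (Example~\ref{ex:rational}).
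\end{enumerate}
\end{remarks}

Nothing that is true for unrestricted outcome models has been lost in this formulation. Assumption \ref{B4} is necessary, model by model, and a value of $x$ that is not an atom cannot be handled without some regularity.

\begin{proposition}\label{prop:sharp}
Let a model satisfy \ref{B1} and \ref{B3}. There is an equivalent model, satisfying \ref{B3} and with the same $g$ and $\eta_X$, whose interventional distribution is different
\begin{enumerate}[label=(\alph*)]
\item on a set of $x$ of positive $P_X$-measure, if \ref{B4} fails;
\item at a prescribed point $x_0$, if $\bbP(X=x_0)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:assumptions}.\end{proof}

One can instead keep a pointwise form of common support and assume more continuity. Weighting covers this case too. Condition (a) below is the form in which the proof of HSMS invokes \eqref{eq:printed}. Under (b), the argument is the classical one written with weights.

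\begin{proposition}\label{prop:pointwise}
Fix $x\in\supp(X)$. Two equivalent models satisfying \ref{B1} and \ref{B3} have the same $\Pint$ if both satisfy (a) or both satisfy (b):
\begin{enumerate}[label=(\alph*)]
\item for each $e\in\supp(\eta_X)$ some $z\in\supp(Z)$ solves $g(z,e)=x$, and $g$ and $f$ are continuous in their first arguments;
\item \eqref{eq:printed} holds, and for some version of $P_{\eta_Y|V}$ the law of $f(x',\eta_Y)$ given $V=v$ is weakly continuous in $(x',v)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:assumptions}.\end{proof}

\paragraph{Relation to existing proofs.}
After constructing the ranks, the control variable proof has three further steps. It shows that $\eta_Y$ is independent of $X$ given $V$. It substitutes $x$ for $X$ inside the conditional law of $f(X,\eta_Y)$ given $(X,V)=(x,v)$. It then integrates that law against a measure other than the one under which it was defined, which calls for a check that the choice of version is immaterial. HSMS, in addition, normalise the noise, identify $g$ and $P_{\eta_X}$, and compute with noise densities for each outcome coordinate.

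In our proof the one line \eqref{eq:key} replaces all of this. Exogeneity is used once, to integrate out $Z$, and common support is used once, to define $w$. The outcome enters only at the end, as a function of two independent variables, so there is no conditional law of $Y$ to construct or to substitute into.

\subsection{Pre-additive noise model class}\label{sec:pre}

Theorems~2 and~3 of HSMS dispense with common support for outcome models of the form
\begin{equation}\label{eq:pre}
Y_k\coloneqq f_k(X^\top\beta_k+\eta_{Y_k}),\qquad \beta_{k,1}=1.
\end{equation}
As stated, they fail when an intervention moves the argument of $f_k$ outside its observed range (Example~\ref{ex:range}). We prove a corrected version under the following conditions.

\begin{enumerate}[label=(\textit{P\arabic*})]
\item\label{P1} The $g_j$ and $f_k$ are continuous, \ref{B1} holds, and $f_k$ is strictly monotone on $\supp(X^\top\beta_k+\eta_{Y_k})$.
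\item\label{P2} For each $k$ there is an open set $O_k\subseteq\supp(\eta_X,\eta_{Y_k})$ of probability one such that
$I_k\coloneqq\{g(z,e)^\top\beta_k+s: z\in\supp(Z),\ (e,s)\in O_k\}$ is an interval.
\item\label{P3} For each $e_1\in\supp(\eta_{X_1})$, the derivative $\partial g_1(z,e_1)/\partial e_1$ exists and takes different values at some two points $z_1,z_2\in\supp(Z)$.
\item\label{P4} If $b\in\bbR^d$ has $b_1=0$ and $(g(z,e)-g(z',e))^\top b=0$ for all $z,z'\in\supp(Z)$ and $e\in\supp(\eta_X)$, then $b=0$.
\end{enumerate}

\begin{theorem}\label{thm:pre}
Two equivalent models of the form \eqref{eq:pre} that satisfy \ref{P1}--\ref{P4} have the same coefficients $\beta_k$. For some $c\in\bbR^p$, we have $\tilde f_k(t+c_k)=f_k(t)$ on $I_k$, and $\tilde\eta_Y$ has the law of $\eta_Y+c$. In particular, they have the same $\Pint$ whenever $x^\top\beta_k+\eta_{Y_k}\in I_k$ almost surely for all $k$.
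\end{theorem}
\begin{proof}See Appendix~\ref{app:pre}.\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item Continuity, \ref{P2} and the condition on $x$ are additions to the hypotheses of HSMS. The last two hold, for every $x$, if each $(\eta_X,\eta_{Y_k})$ has support $\bbR^{d+1}$.
\item Assumption \ref{P3} is a weaker form of their (C4) and (D4). Their Jacobian conditions (C5) and (D5) serve to ensure \ref{P4}, by differentiating its equation in $z$ and in $e$, respectively.
\item HSMS differentiate the conditional quantile functions of the noise in two variables and eliminate between the resulting equations. Our proof differentiates neither these functions nor $f_k$, and it does not distinguish continuous from discrete instruments.
\end{enumerate}
\end{remarks}

\section{Conclusion and future work}

Under monotonicity and common support, an observable weight turns the instrumental variable model into a randomised experiment. This gives the main identifiability theorem of HSMS in a few lines, under a support condition that is also necessary. Our results concern the population only. The weight may be unbounded, and we have not examined whether \eqref{eq:formula} leads to a useful estimator.

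\begin{thebibliography}{99}
\small

\bibitem[Ai et~al.(2021)]{ai2021}
C.~Ai, O.~Linton, K.~Motegi and Z.~Zhang. A unified framework for efficient estimation of general treatment models. \emph{Quantitative Economics}, 12(3):779--816, 2021.

\bibitem[Blundell and Powell(2003)]{blundell2003}
R.~Blundell and J.~L. Powell. Endogeneity in nonparametric and semiparametric regression models. In \emph{Advances in Economics and Econometrics}, volume~II. Cambridge University Press, 2003.

\bibitem[Chen(2026)]{chen2026}
L.~Chen. Notes on Forr\'e's notion of conditional independence and causal calculus for continuous variables. arXiv:2603.24333, 2026.

\bibitem[Chernozhukov et~al.(2020)]{chernozhukov2020}
V.~Chernozhukov, I.~Fern\'andez-Val, W.~Newey, S.~Stouli and F.~Vella. Semiparametric estimation of structural functions in nonseparable triangular models. \emph{Quantitative Economics}, 11(2):503--533, 2020.

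\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{dhault2015}
X.~D'Haultf{\oe}uille and P.~F\'evrier. Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica}, 83(3):1199--1210, 2015.

\bibitem[Gill and Robins(2001)]{gill2001}
R.~D. Gill and J.~M. Robins. Causal inference for complex longitudinal data: the continuous case. \emph{Annals of Statistics}, 29(6):1785--1811, 2001.

\bibitem[Holovchak et~al.(2025)]{hsms}
A.~Holovchak, S.~Saengkyongam, N.~Meinshausen and X.~Shen. Distributional instrumental variable method. arXiv:2502.07641, 2025.

\bibitem[Huling et~al.(2024)]{huling2024}
J.~D. Huling, N.~Greifer and G.~Chen. Independence weights for causal inference with continuous treatments. \emph{Journal of the American Statistical Association}, 119, 2024. arXiv:2107.07086.

\bibitem[Imbens and Newey(2009)]{imbens2009}
G.~W. Imbens and W.~K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica}, 77(5):1481--1512, 2009.

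\bibitem[Kechris(1995)]{kechris1995}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Navjeevan et~al.(2023)]{navjeevan2023}
M.~Navjeevan, R.~Pinto and A.~Santos. Identification and estimation in a class of potential outcomes models. Working paper, UCLA, 2023.

\bibitem[Robins et~al.(2000)]{robins2000}
J.~M. Robins, M.~A. Hern\'an and B.~Brumback. Marginal structural models and causal inference in epidemiology. \emph{Epidemiology}, 11(5):550--560, 2000.

\bibitem[Torgovitsky(2015)]{torgovitsky2015}
A.~Torgovitsky. Identification of nonseparable models using instruments with small support. \emph{Econometrica}, 83(3):1185--1197, 2015.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:ident}}\label{app:proofs}

\subsection{Proofs for the general model class}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step I.} Let $H_j$ be the distribution function of $\eta_{X_j}$. By exogeneity and \ref{B1}, for $z$ and $e$ in the respective supports,
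\[
F_j(g_j(z,e)\mid z)=\bbP\bigl(g_j(z,\eta_{X_j})\le g_j(z,e)\bigr)=H_j(e).
\]
Thus $V_j=H_j(\eta_{X_j})$ and $\eta_{X_j}=H_j^{-1}(V_j)$ almost surely. In particular \ref{B4} passes from $\eta_X$ to $V$, so $w$ exists by the Radon--Nikodym theorem.

\textit{Step II.} Put $W\coloneqq w(X,V)$. For every $A\subseteq\bbR^d$,
\begin{equation}\label{eq:key}
\bbE[W\one_A(X)\mid\eta]=\bbE[W\one_A(X)\mid V]=\bbP(X\in A).
\end{equation}
The first equality holds because $W\one_A(X)$ is a function of $(Z,V)$ by Step~I, so both conditional expectations just integrate out the independent variable $Z$. The second is the definition of $w$, namely $\bbE[W\one_A(X)\one_C(V)]=\bbP(X\in A)\bbP(V\in C)$ for all $C$.

By \eqref{eq:key}, the pair $(X,\eta_Y)$ has law $P_X\otimes P_{\eta_Y}$ under $W\,\mathrm{d}\bbP$. Since $Y=f(X,\eta_Y)$, Fubini's theorem gives \eqref{eq:formula}.

The left side of \eqref{eq:formula} is the same in equivalent models. Letting $B$ range over the orthants with rational corners shows that their interventional distributions agree for $P_X$-almost every $x$. Such $x$ are dense in $\supp(X)$, so the agreement extends to all common points of continuity.
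\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Let $U\sim N(0,1)$ have distribution function $\Phi$, let $h$ be strictly increasing, and let $G$ be the distribution function of $h(U)$. Then $G(h(e))=\Phi(e)$, and $G^{-1}(\Phi(e))$ is the left limit of $h$ at $e$. So $G$ determines $h$ except at its countably many jumps. Taking $h=g_j(z,\cdot)$ gives (a). Taking $h=f_k(x,\cdot)$ gives (b), since Theorem~\ref{thm:main} identifies the corresponding distribution function $G_{k,x}$ for almost every $x$. Moreover,
\[
\eta_{X_j}=\Phi^{-1}(V_j),\qquad \eta_{Y_k}=\Phi^{-1}\bigl(G_{k,X}(Y_k)\bigr).
\]
The noise is therefore the same function of the observed variables in both models, which gives (c). The last assertion holds because continuous functions that agree on a dense set agree everywhere.
\end{proof}

\subsection{Proofs and examples concerning the assumptions}\label{app:assumptions}

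\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In case (a), choose a set $N$ that is null for $P_{(X,\eta_X)}$ but not for $P_X\otimes P_{\eta_X}$. In case (b), take $N=\{x_0\}\times\bbR^d$.

Every atomless probability measure on a Euclidean space is carried to the uniform law by a Borel isomorphism onto $[0,1]$ \citep[Theorem~17.41]{kechris1995}. Let $\iota$ be such a map for the law of $(\eta_X,\eta_{Y_1})$. Change only the first outcome equation, by setting
\[
\tilde\eta_{Y_1}\coloneqq\iota(\eta_X,\eta_{Y_1}),\qquad
\tilde f_1(x,\iota(e,s))\coloneqq f_1(x,s)+\one_N(x,e).
\]
The observed variables are unchanged almost surely. Under $\mathrm{do}(X\coloneqq x)$, however, $Y_1$ increases by $\one_N(x,\eta_X)$. The mean of $\arctan Y_1$ thus increases strictly whenever $\bbP((x,\eta_X)\in N)>0$. This happens on a set of positive $P_X$-measure in case (a), and at $x_0$ in case (b).
\end{proof}

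\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
It suffices to find observable weights $W_r$ such that $\bbE[W_r\varphi(Y)]\to\bbE\varphi(f(x,\eta_Y))$ as $r\downarrow0$, for all bounded continuous $\varphi$. Write $B_r(\cdot)$ for an open ball of radius $r$.

(a) Take $W_r\coloneqq\one\{X\in B_r(x)\}/\bbP(X\in B_r(x)\mid V)$. As in \eqref{eq:key}, the denominator equals $\bbP(X\in B_r(x)\mid\eta)$. It is positive, because $\{z:g(z,\eta_X)\in B_r(x)\}$ is open and meets $\supp(Z)$. Hence $\bbE[W_r\varphi(Y)\mid\eta]$ is an average of $\varphi(f(x',\eta_Y))$ over $x'\in B_r(x)$. It tends to $\varphi(f(x,\eta_Y))$, and dominated convergence applies.

(b) By \ref{B3}, $V$ is a continuous function of $\eta_X$, so \eqref{eq:printed} gives $\supp(X,V)=\supp(X)\times\supp(V)$. We may therefore take
\[
W_r\coloneqq\int\frac{\one\{(X,V)\in B_r(x,v)\}}{\bbP((X,V)\in B_r(x,v))}\,P_V(\mathrm{d}v).
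\]
The function $m(x',v)\coloneqq\int\varphi(f(x',s))\,P_{\eta_Y|V=v}(\mathrm{d}s)$ is bounded and continuous. Integrating out $\eta_Y$ given $(Z,V)$ yields
\[
\bbE[W_r\varphi(Y)]=\bbE[W_r\,m(X,V)]\longrightarrow\int m(x,v)\,P_V(\mathrm{d}v)=\bbE\varphi(f(x,\eta_Y)).\qedhere
\]
\end{proof}

\begin{example}[Topological supports do not suffice]\label{ex:rational}
Let $Z$ be rational-valued, with positive mass at every rational. Let $\eta_Y=\eta_X\sim N(0,1)$ and $X=Z+\eta_X$. Given $X=x$, the noise has an atom at every point of $x-\mathbb{Q}$, so \ref{B1}, \ref{B3} and \eqref{eq:printed} hold. The functions $f(x,s)=s$ and $\tilde f(x,s)=s+\one\{x-s\notin\mathbb{Q}\}$ produce the same data. Their interventional distributions are $N(0,1)$ and $N(1,1)$ for every $x$.
\end{example}

\begin{example}[The direction of monotonicity matters]\label{ex:direction}
Let $d=2$ and $Z=(T,S,\tilde S)$. Here $T$ and $\eta_X$ are independent standard Gaussian vectors. Independently of them, $(S,\tilde S)$ is uniform on the pairs of vectors in $\{\pm1\}^2$ for which $S=(1,1)$ holds exactly when $\tilde S_1=1$. Define the strictly increasing functions
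\[
g_j(z,e)\coloneqq\begin{cases}e+t_j,& s_je\ge0,\\ e-s_j(1+|t_j|),& s_je<0.\end{cases}
\]
A second model has $\tilde\eta_{X_j}\coloneqq S_j\tilde S_j\eta_{X_j}$ and the strictly monotone functions $\tilde g_j(z,e)\coloneqq g_j(z,s_j\tilde s_je)$. Its noise is again standard Gaussian and independent of $Z$, and it produces the same $X$. Both models satisfy \ref{B4}: $X$ has a density, and its law given the noise contains a translate of the law of $T$ as a mixture component.

On the event $X\in D\coloneqq(-1,1)^2$, the sign vectors of $\eta_X$ and $\tilde\eta_X$ are almost surely $S$ and $\tilde S$. Use the outcome function $f(x,u)=\one\{x\in D,\,u>0\}$ in both models, with $\eta_Y=\min(\eta_{X_1},\eta_{X_2})$ and $\tilde\eta_Y=\tilde\eta_{X_1}$. The observed outcomes then coincide. For $x\in D$, the interventional probabilities of $Y=1$ are $1/4$ and $1/2$.
\end{example}

\subsection{Proof for the pre-additive noise model class}\label{app:pre}

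\begin{proof}[Proof of Theorem~\ref{thm:pre}]
By continuity, the two models induce the same law of $(X,Y)$ at every $z\in\supp(Z)$. Fix $k$ and drop it from the notation. The interval $I$ is open. Hence $f(I)$ is an open interval that carries $Y$ and lies in $\supp(Y)$, so it is the interior of $\supp(Y)$. The same is true of $\tilde f(\tilde I)$. Thus $\psi\coloneqq\tilde f^{-1}\circ f$ is continuous and strictly monotone on $I$.

\textit{Step I.} For $(e,s)\in O$ put
\[
T_z(e,s)\coloneqq\psi\bigl(g(z,e)^\top\beta+s\bigr)-g(z,e)^\top\tilde\beta .
\]
Consider the law of $(V,\tilde f^{-1}(Y)-X^\top\tilde\beta)$ given $Z=z$. In the second model this vector is a function of $\tilde\eta$ alone, so its law does not depend on $z$. In the first model $V$ determines $\eta_X$, so the law of $(\eta_X,T_z(\eta))$ does not depend on $z$ either.

The events $\{T_z(\eta)\le t\}$ and $\{T_{z'}(\eta)\le t\}$ therefore have equal probability given $\eta_X$. For fixed $\eta_X$ they are nested, since $\psi$ is monotone. They thus coincide almost surely. Taking all rational $t$ and using continuity gives $T_z=T_{z'}$ on $O$. With $\rho(t)\coloneqq\psi(t)-t$, this reads
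\begin{equation}\label{eq:difference}
\rho\bigl(g(z,e)^\top\beta+s\bigr)-\rho\bigl(g(z',e)^\top\beta+s\bigr)
=\bigl(g(z,e)-g(z',e)\bigr)^\top(\tilde\beta-\beta).
\end{equation}
Since $\beta_1=\tilde\beta_1=1$, the right side involves neither $e_1$ nor $s$.

\textit{Step II.} Fix $(e,s)\in O$ and take $(z,z')=(z_1,z_2)$ from \ref{P3}. Vary $e_1$ slightly, and adjust $s$ so that the second argument of $\rho$ in \eqref{eq:difference} stays fixed. The first argument then moves by the increment of $g_1(z_1,\cdot)-g_1(z_2,\cdot)$. This function is continuous and has non-zero derivative at $e_1$, so its increments fill a neighbourhood of $0$. Hence $\rho$ is constant near $g(z_1,e)^\top\beta+s$.

For any other $z$, take $z'=z_1$ in \eqref{eq:difference} and vary only $s$. This shows that $\rho$ is constant near $g(z,e)^\top\beta+s$ as well. So $\rho$ is locally constant on the interval $I$, and equals a constant $c$. In other words, $\tilde f(t+c)=f(t)$ on $I$.

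\textit{Step III.} The right side of \eqref{eq:difference} now vanishes on $O$, and by continuity for all $e\in\supp(\eta_X)$. By \ref{P4}, $\tilde\beta=\beta$. Restoring $k$, the observable vector $(\tilde f_k^{-1}(Y_k)-X^\top\beta_k)_{k\le p}$ equals $\tilde\eta_Y$ in the second model and $\eta_Y+c$ in the first, so these have the same law. The last claim follows from $\tilde f_k(x^\top\beta_k+\eta_{Y_k}+c_k)=f_k(x^\top\beta_k+\eta_{Y_k})$.
\end{proof}

\begin{example}[The condition on $x$ is needed]\label{ex:range}
Let $Z$ be uniform on $[1,2]$ or on $\{1,2\}$, and let $\eta_X$ and $\varepsilon$ be independent and uniform on $(0,1)$. Put $X=Z\eta_X$ and $\eta_Y=\varepsilon-\eta_X$. Then $X+\eta_Y>0$, so $f(t)=t$ and $\tilde f(t)=\min(t,2t)$ give equivalent models. Both satisfy \ref{P1}--\ref{P4} and the hypotheses of Theorem~2 or~3 of HSMS, respectively. For $0\le x<1$, the variable $x+\eta_Y$ is negative with positive probability, so the interventional means differ.
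\end{example}

\end{document}
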